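\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\e}{\mathrm{e}}
\newcommand{\cs}{\mathrm{c}}
\newcommand{\env}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dint}{\int_0^t\!\dd\tau\int_0^t\!\dd\tau'\;}

\title{Purity decay in a random matrix environment:\\
A short derivation of the linear response formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear response formula of Pineda, Gorin and
Seligman for the average purity of one or two non-interacting qubits, coupled
to an environment by GUE or GOE matrices. The initial state is a product of
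pure states of the central system and the environment, and in the GOE case the
internal Hamiltonians are real. To leading order the loss of purity is a
squared norm, whose average factorizes. Two elementary covariances then give
the formula for both ensembles, all finite dimensions and any entanglement
between the qubits. The proof corrects the sign of a time argument in the GOE
term, and bounds the fourth order remainder at fixed dimension. For a random
state of the environment we average the second order coefficient exactly, and
obtain from it the expression for a large environment.
\end{abstract}

\section{Introduction}

Entangled states of several qubits can be prepared and analysed in the
laboratory \cite{haeffner}, and their lifetime is limited by weak couplings to
degrees of freedom about which little is known. Random matrix theory offers a
generic model for such couplings \cite{GS,review,PS07}. For one and two
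non-interacting qubits, Pineda, Gorin and Seligman \cite{PGS} solved this model
in linear response, for the Gaussian unitary (GUE) and orthogonal (GOE)
ensembles. Their main result expresses the average purity through a few
correlation functions of the uncoupled subsystems. It yields the crossover from
linear to quadratic decay at the Heisenberg time, the effect of entanglement
between the qubits, and a dependence on the initial state that is peculiar to
time reversal invariant systems \cite{KLPS}.

The derivation in \cite{PGS}, presented again in \cite{thesis}, expands two
copies of the density matrix to second order in the coupling. Four terms
result, one of them time ordered. Each is averaged and traced once for the GUE
and once more for the GOE, which makes eight separate calculations. The same
four terms underlie the sum rule for $n$ qubits in \cite{GPS}. In \cite{GPKS}
the density matrix is averaged first. This leaves fewer terms, but that
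calculation is done for GUE coupling, and it gives the purity of the average
state, which at finite dimension differs from the average purity.

Here we shall combine two older observations. First, the leading loss of purity
of a product state is the squared norm of a projection of the first order wave
function. This appears in the work of Gemmer and Mahler \cite{GM} and, in
expanded form, in the theory of echoes \cite{PS02,ZP}. We rederive it from the
classical expression of purity in terms of $2\times2$ minors (see e.g.\
\cite{AF}). Second, for a coupling of product form the loss involves a product
of correlation functions of the two subsystems \cite{FMT}. A random coupling is
not of product form. The point of the present paper is that each of its two
Gaussian contractions is, provided the projection is not multiplied out. The
eight calculations then reduce to the two covariances in \eqref{eq:two}. We
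need neither the second Born term nor time ordering, and a spectator qubit
requires no separate argument.

The result holds in all finite dimensions, for pure initial states without
entanglement between central system and environment, and with real internal
Hamiltonians in the GOE case. It shows that the GOE term is a product as well,
once a sign in \cite{PGS} is corrected. As in \cite{PGS}, the limit of a large
environment is taken in the coefficient of the linear response. Our bound on
the remainder is explicit, but not uniform in that limit.

In section~\ref{sec:general} we define the model and state the formula.
Sections~\ref{sec:one} and~\ref{sec:two} specialize it to one and two qubits,
and section~\ref{sec:concl} contains the conclusions. The whole proof of the
general formula is in appendix~\ref{app:proof}. The correlation functions are
evaluated in appendix~\ref{app:corr}.

\section{General considerations}\label{sec:general}

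\subsection{The model}\label{sec:model}

The central system has the Hilbert space $\mcH_\cs=\mcH_1\otimes\mcH_2$. That
of the environment, $\mcH_\env$, is either $\mcH_\e$ or
$\mcH_\e\otimes\mcH_{\e'}$. Each factor $\mcH_\alpha$ has an arbitrary finite
dimension $N_\alpha$ and its own Hamiltonian $H_\alpha$. With
$H_0=\sum_\alpha H_\alpha$, the total Hamiltonian is $H_\lambda=H_0+\lambda V$.
The three configurations of \cite{PGS} are
\begin{itemize}
\item[(a)] \emph{spectator:} $\lambda V=\lambda V_{1,\e}$;
\item[(b)] \emph{separate environments:}
  $\lambda V=\lambda_1V_{1,\e}+\lambda_2V_{2,\e'}$;
\item[(c)] \emph{joint environment:}
  $\lambda V=\lambda_1V_{1,\e}+\lambda_2V_{2,\e}$.
\end{itemize}
Subscripts name the factors on which an operator acts, and in (b) and (c) we
set $\lambda=\max_j|\lambda_j|$. A single qubit is case (a) with $N_1=2$ and
$N_2=1$.

The coupling matrices are independent of each other and of everything else.
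They are hermitian and Gaussian, with zero mean and
\begin{equation}\label{eq:cov}
\av{V_{\mu\nu}V_{\mu'\nu'}}=\delta_{\mu\nu'}\delta_{\nu\mu'}
  +\chi\,\delta_{\mu\mu'}\delta_{\nu\nu'},
\end{equation}
where $\chi=0$ for the GUE and $\chi=1$ for the GOE. The GOE describes a time
reversal invariant system, so in that case the $H_\alpha$ are real symmetric
and we choose real eigenvectors. By the invariance of the ensembles,
\eqref{eq:cov} then holds in the product eigenbasis of $H_0$.

The initial state is $\ket\psi=\ket{\psi_\cs}\otimes\ket{\psi_\env}$, where
$\ket{\psi_\cs}$ is any unit vector, and $\ket{\psi_\env}$ is $\ket{\psi_\e}$
or $\ket{\psi_\e}\ket{\psi_{\e'}}$. We write $\rho_\alpha$ for the initial
reduced density matrix of the factor $\alpha$.

\subsection{The measure}

We follow the purity of the central system for $t\ge0$, with $\hbar=1$:
\begin{equation}
P(t)=\tr\rho_\cs(t)^2,\qquad
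\rho_\cs(t)=\tr_\env\big(e^{-\ii H_\lambda t}\ket\psi\bra\psi
   e^{\ii H_\lambda t}\big).
\end{equation}
The total state is pure, so $P(t)$ is also the purity of the environment.
Appendix~A of \cite{PGS} is formulated for the purity of the environment, with
an initial state $\rho_1\otimes\ket{\psi_\e}\bra{\psi_\e}$ and $\rho_1$ mixed.
That is case (a), with $\ket{\psi_\cs}$ a purification of $\rho_1$.

\subsection{The linear response formula}\label{sec:result}

Consider one factor $\alpha$, with energies $E_i$ and with matrix elements
$\rho_{ik}$ of $\rho_\alpha$ in the eigenbasis of $H_\alpha$. The correlation
functions of \cite{PGS} are
\begin{equation}\label{eq:corr}
\begin{aligned}
C_\alpha(s)&=\sum_{ik}e^{\ii(E_i-E_k)s}\,\rho_{ii},\\
S_\alpha(s)&=\sum_{ik}e^{\ii(E_i-E_k)s}\,|\rho_{ki}|^2
  =\tr\big(e^{-\ii H_\alpha s}\rho_\alpha e^{\ii H_\alpha s}\rho_\alpha\big),\\
S'_\alpha(s)&=\sum_{ik}e^{\ii(E_i-E_k)s}\,(\rho_{ki})^2
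  =\tr\big(e^{-\ii H_\alpha s}\rho_\alpha e^{\ii H_\alpha s}\rho_\alpha^T\big).
\end{aligned}
\end{equation}
We have $|C_\alpha|\le N_\alpha$. The functions $S_\alpha$ and $S'_\alpha$ are
traces of products of two density matrices, and thus lie in $[0,1]$.

\paragraph{The general result.}
\emph{In the model of section~\ref{sec:model}, fix the $H_\alpha$ and the
initial state, and average over the coupling. In configuration} (a),
\begin{equation}\label{eq:main}
\av{P(t)}=1-2\lambda^2\dint A_{1,\e}(\tau,\tau')+R,\qquad
|R|\le\tfrac{32}{3}\,\lambda^4t^4\,\av{\|V\|^4},
\end{equation}
\emph{where $\|V\|$ is the operator norm, the double integral is real, and}
\begin{equation}\label{eq:A}
\begin{aligned}
A_{1,\e}(\tau,\tau')={}&\big[C_1(\tau-\tau')-S_1(\tau-\tau')\big]
   \big[C_\e(\tau-\tau')-S_\e(\tau-\tau')\big]\\
 &+\chi\,\big[1-S'_1(\tau+\tau')\big]\big[1-S'_\e(\tau+\tau')\big].
\end{aligned}
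\end{equation}
\emph{In configurations} (b) \emph{and} (c) \emph{the same holds with
$\lambda^2A_{1,\e}$ replaced, respectively, by}
\begin{equation}\label{eq:sum}
\lambda_1^2A_{1,\e}+\lambda_2^2A_{2,\e'}\qquad\text{\emph{and}}\qquad
\lambda_1^2A_{1,\e}+\lambda_2^2A_{2,\e}.
\end{equation}

This is proved in appendix~\ref{app:proof}. The bound on $R$ involves neither
$H_0$ nor $\ket\psi$, so it survives any further average over them.

\paragraph{A large environment in a random state.}
Let $\ket{\psi_\e}$ be uniformly distributed on the complex unit sphere, and
independent of $H_\e$. The spectrum of $H_\e$ may have any distribution. It
enters only through the form factor
\begin{equation}
\bar C(s)=\frac{1}{N_\e}\big\langle|\tr e^{-\ii H_\e s}|^2\big\rangle .
\end{equation}
By appendix~\ref{app:env}, averaging over $\ket{\psi_\e}$ and $H_\e$ amounts to
the exact substitutions
\begin{equation}\label{eq:haar}
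C_\e-S_\e\;\longrightarrow\;\bar C-\frac{\bar C+1}{N_\e+1},\qquad
1-S'_\e\;\longrightarrow\;1-\frac{2}{N_\e+1}
\end{equation}
in \eqref{eq:A}. Without the two fractions, the integrand becomes
\begin{equation}\label{eq:Abar}
\bar A(\tau,\tau')=\big[C_1(\tau-\tau')-S_1(\tau-\tau')\big]\bar C(\tau-\tau')
  +\chi\,\big[1-S'_1(\tau+\tau')\big],
\end{equation}
and we define
\begin{equation}\label{eq:PLR}
P_{\rm LR}(t)=1-2\lambda^2L(t),\qquad L(t)=\dint\re\bar A(\tau,\tau').
\end{equation}
The omitted part of the integrand is $-[\bar A+C_1-S_1+\chi(1-S'_1)]/(N_\e+1)$.
Hence
\begin{equation}\label{eq:error}
\left|\dint\av{A_{1,\e}}-L(t)\right|\le\frac{|L(t)|+(N_1+2)\,t^2}{N_\e+1}.
\end{equation}
In particular, whenever $L(t)$ converges as $N_\e\to\infty$, the averaged
double integral in \eqref{eq:main} has the same limit.

To obtain closed expressions one inserts, as in \cite{PGS}, the standard bulk
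form factor of an unfolded spectrum with Heisenberg time $\tau_H$ \cite{mehta},
\begin{equation}\label{eq:bulk}
\bar C(s)=1+\delta(s/\tau_H)-b_2(s/\tau_H).
\end{equation}
Here $b_2$ is the two-point form factor of the ensemble, equal to
$\max\{0,1-|s|/\tau_H\}$ for the GUE. None of the statements above depends on
\eqref{eq:bulk}.

\paragraph{Comparison with the original expressions.}
Equations \eqref{eq:main} and \eqref{eq:A} correspond to (A.7) and (A.9) of
\cite{PGS}, and \eqref{eq:PLR} and \eqref{eq:Abar} to its (16) and (17). There
the real part is taken, and the $C_\alpha$ have the argument $|\tau-\tau'|$.
This makes no difference, because $C_\alpha(-s)=C_\alpha(s)^*$, while
$S_\alpha$ and $\bar C$ are real and even.

There is one actual difference. With $s=\tau+\tau'$, the GOE term is printed in
\cite{PGS} as
\[
1-S'_\e(-s)+S'_1(s)S'_\e(s)-S'_1(-s),
\]
and as $1-S'_1(-s)$ for a large environment. All arguments must be $+s$. As a
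check take $N_\e=1$, so that $P(t)=1$ identically and $C_\e=S_\e=S'_\e=1$. Then
\eqref{eq:A} vanishes, whereas the printed term is $S'_1(s)-S'_1(-s)$. For a
qubit with splitting $\Delta$ and Bloch vector $(1,1,0)/\sqrt2$ this equals
$-\sin\Delta s$, by \eqref{eq:qubit} below. The correction does not concern the
GUE. In \eqref{eq:Abar} it has no effect if $H_1=0$ or if $\rho_1$ is real, and
for a qubit it only reverses the sign of the phase $\eta$ introduced next.

\section{One qubit decoherence}\label{sec:one}

Let $H_1=\Delta\sigma_z/2$ and $\rho_1=(1+\vec r\cdot\vec\sigma)/2$. We leave
the length of the Bloch vector $\vec r$ free for the moment, in order to use
the same expression for two qubits. Define
\begin{equation}\label{eq:g}
g^{(1)}=\frac{1-r_z^2}{2},\qquad g^{(2)}=1-\frac{r_x^2+r_y^2}{2},\qquad
\eta=\arg(r_x+\ii r_y).
\end{equation}
Inserting the correlation functions of appendix~\ref{app:qubit} into
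\eqref{eq:PLR} gives
\begin{equation}\label{eq:bloch}
P_{\rm LR}(t)=1-\lambda^2\big[g^{(1)}F_0(t)+g^{(2)}F_\Delta(t)+\chi\,G(t)\big],
\end{equation}
with
\begin{align}
F_\Delta(t)&=2\dint\bar C(\tau-\tau')\cos\Delta(\tau-\tau')
  =\frac{2}{N_\e}\Big\langle\sum_{jl}\Big|\int_0^t\!\dd\tau\,
   e^{\ii(E_j-E_l+\Delta)\tau}\Big|^2\Big\rangle,\label{eq:F}\\
G(t)&=2g^{(1)}t^2-2\big(1-g^{(2)}\big)\,
  \frac{\sin^2(\Delta t/2)}{(\Delta/2)^2}\,\cos(\Delta t+2\eta).
\end{align}
The $E_j$ in \eqref{eq:F} are the energies of the environment. The second form
of $F_\Delta$ shows that $F_\Delta\ge0$. The first shows that
$F_\Delta\le F_0$, since $\bar C\ge0$. For $\Delta=0$ we have
$G(t)=t^2(1-|\vec r\,|^2+2r_y^2)$.

\subsection{The GUE case}

For the pure state $\cos\phi\,\ket0+e^{\ii\eta}\sin\phi\,\ket1$, put
$g_\phi=\cos^4\phi+\sin^4\phi$. Then $g^{(2)}=1-g^{(1)}=g_\phi$, and
\begin{equation}
P_{\rm LR}(t)=1-\lambda^2\big[(1-g_\phi)F_0(t)+g_\phi F_\Delta(t)\big],
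\end{equation}
which is (20) of \cite{PGS}. As $F_\Delta\le F_0$, no level splitting gives a
lower $P_{\rm LR}$ than $\Delta=0$. With the GUE form factor \eqref{eq:bulk},
\begin{equation}
F_0(t)=2t\max\{t,\tau_H\}+\frac{2\min\{t,\tau_H\}^3}{3\tau_H},\qquad
\lim_{\Delta\to\infty}F_\Delta(t)=2t\tau_H ,
\end{equation}
where the limit follows from the Riemann--Lebesgue lemma. These give the
degenerate and the fast limit of \cite{PGS}.

\subsection{The GOE case}

For a pure state and $\Delta=0$, write $r_y=\sin\gamma$. Then
\begin{equation}
P_{\rm LR}(t)=1-\lambda^2\big[F_0(t)+2t^2\sin^2\gamma\big].
\end{equation}
With the GOE form factor in $F_0$, this is (29) of \cite{PGS}. The case
$\Delta\ne0$ is contained in \eqref{eq:bloch}.

\section{Two qubit decoherence}\label{sec:two}

\subsection{The spectator configuration}

The second qubit enters \eqref{eq:A} only through $\rho_1$. If
$\ket{\psi_\cs}$ has Schmidt coefficients $\cos\theta$ and $\sin\theta$, with
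$0\le\theta\le\pi/4$, we may therefore use \eqref{eq:bloch} with
$|\vec r\,|=\cos2\theta$. For $\vec r=\cos2\theta\,(\sin2\phi,0,\cos2\phi)$ the
quantities $g^{(1)}$ and $g^{(2)}$ are the geometric factors (40) and (41) of
\cite{PGS}. Neither decreases when $\vec r$ is shortened at fixed direction.
In the GUE case, more entanglement at fixed $\phi$ thus never raises
$P_{\rm LR}$. For $\Delta=0$ and either ensemble,
\begin{equation}
P_{\rm LR}(t)=1-\lambda^2\Big[\big(1+\tfrac12\sin^22\theta\big)F_0(t)
  +\chi\,t^2\big(\sin^22\theta+2r_y^2\big)\Big].
\end{equation}

\subsection{The separate and the joint environment configurations}

By \eqref{eq:sum}, the second order loss of purity is the sum of two spectator
losses, as found in \cite{PGS,GPS}. Each is evaluated with the coupling
strength, the splitting and the Bloch vector of one qubit, and with the form
factor of the environment to which that qubit is coupled. For a joint
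environment the two form factors coincide.

\section{Conclusions and outlook}\label{sec:concl}

We have obtained the linear response formula of \cite{PGS} from the first order
wave function and two covariances. The product structure of the result reflects
that of the Gaussian contractions, and it extends to the GOE term. Of the
distribution of $V$ the proof uses only its second moments, its symmetry under
$V\to-V$ and the finiteness of $\av{\|V\|^4}$.

We have not addressed the exponentiation of the linear response, nor the
findings on concurrence and unitality, which in \cite{PGS} are heuristic or
numerical. A bound on the remainder that is uniform in $N_\e$ would be a
natural next step. It would allow the limit of a large environment to be taken
before the expansion in $\lambda$.

\appendix
\numberwithin{equation}{section}

\section{Purity decay for arbitrary finite dimensions}\label{app:proof}

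\paragraph{The loss of purity as a squared norm.}
Fix $V$. The operator $e^{\ii H_0t}$ is a product of unitaries on $\mcH_\cs$
and $\mcH_\env$, so we may compute $P$ from the echo state
\begin{equation}
\ket\Psi=e^{\ii H_0t}e^{-\ii H_\lambda t}\ket\psi
  =\ket\psi-\ii\lambda I\ket\psi+O(\lambda^2),\qquad
I=\int_0^t\!\dd\tau\,\tilde V(\tau),
\end{equation}
where $\tilde V(\tau)=e^{\ii H_0\tau}Ve^{-\ii H_0\tau}$. Choose orthonormal
bases of $\mcH_\cs$ and $\mcH_\env$ whose first vectors, labelled $0$, are
$\ket{\psi_\cs}$ and $\ket{\psi_\env}$. The components of $\ket\Psi$ form a
matrix $\Psi_{ma}$, and its reduced state is $\Psi\Psi^\dagger$. Multiplying
out the squares on the right verifies Lagrange's identity
\begin{equation}
1-P=(\tr\Psi\Psi^\dagger)^2-\tr(\Psi\Psi^\dagger\Psi\Psi^\dagger)
 =2\sum_{m<n}\sum_{a<b}|\Psi_{ma}\Psi_{nb}-\Psi_{mb}\Psi_{na}|^2 .
\end{equation}
Now $\Psi_{00}=1+O(\lambda)$, and all other entries are $O(\lambda)$. A minor
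is therefore $O(\lambda^2)$ unless $m=a=0$, in which case it is
$-\ii\lambda\bra{nb}I\ket\psi+O(\lambda^2)$. In terms of the projectors
$Q_\cs=1-\ket{\psi_\cs}\bra{\psi_\cs}$ and
$Q_\env=1-\ket{\psi_\env}\bra{\psi_\env}$, the sum over $n,b>0$ gives
$1-P=2\lambda^2\|(Q_\cs\otimes Q_\env)I\psi\|^2+O(\lambda^3)$. That is,
\begin{equation}\label{eq:square}
1-P=2\lambda^2\dint K(\tau,\tau')+O(\lambda^3),\qquad
K=\bra\psi\tilde V(\tau)\,(Q_\cs\otimes Q_\env)\,\tilde V(\tau')\ket\psi .
\end{equation}

\paragraph{The average over the coupling.}
For operators $X,Y$ on $\mcH_1$, the projector produces a covariance,
\begin{equation}\label{eq:kappa}
\bra{\psi_\cs}XQ_\cs Y\ket{\psi_\cs}
 =\tr(\rho_1XY)-\tr(\rho_1X)\tr(\rho_1Y)\equiv\kappa_1(X,Y).
\end{equation}
In the same way $Q_\env$ produces $\kappa_\e$. On either factor let
$u_{ik}(\tau)=e^{\ii(E_i-E_k)\tau}\ket i\bra k$, now in the energy eigenbasis.
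In configuration (a),
\[
\tilde V(\tau)=\sum_{ijkl}V_{ij,kl}\;u_{ik}(\tau)\otimes u_{jl}(\tau).
\]
The rule \eqref{eq:cov} pairs $V_{ij,kl}$ with $V_{kl,ij}$ and, with weight
$\chi$, with itself. Neither pairing links the indices $i,k$ to the indices
$j,l$, so both sums factorize:
\begin{equation}\label{eq:factor}
\av K=\prod_{\alpha=1,\e}\Big[\sum_{ik}
   \kappa_\alpha\big(u_{ik}(\tau),u_{ki}(\tau')\big)\Big]
 +\chi\prod_{\alpha=1,\e}\Big[\sum_{ik}
   \kappa_\alpha\big(u_{ik}(\tau),u_{ik}(\tau')\big)\Big].
\end{equation}
From \eqref{eq:kappa} we read off
\begin{equation}\label{eq:two}
\begin{aligned}
\kappa_\alpha\big(u_{ik}(\tau),u_{ki}(\tau')\big)
  &=e^{\ii(E_i-E_k)(\tau-\tau')}\big[\rho_{ii}-|\rho_{ki}|^2\big],\\
\kappa_\alpha\big(u_{ik}(\tau),u_{ik}(\tau')\big)
  &=e^{\ii(E_i-E_k)(\tau+\tau')}\big[\delta_{ik}\rho_{ii}-(\rho_{ki})^2\big].
\end{aligned}
\end{equation}
By the definitions \eqref{eq:corr}, the sums over $i,k$ are
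$C_\alpha(\tau-\tau')-S_\alpha(\tau-\tau')$ and $1-S'_\alpha(\tau+\tau')$. Thus
$\av K=A_{1,\e}$.

In configurations (b) and (c), the terms of $K$ that contain both coupling
matrices average to zero, since these are independent and centred. Each of the
other two terms is of the kind just computed. This gives \eqref{eq:sum}.

\paragraph{The remainder.}
The Born series about any real $\lambda$ shows that
$\|\partial_\lambda^ke^{-\ii H_\lambda t}\|\le(t\|V\|)^k$. The same number
therefore bounds the Hilbert--Schmidt norm of the matrix
$\partial_\lambda^k\Psi$. The trace of a product of four matrices is at most
the product of their Hilbert--Schmidt norms, so the product rule applied to
$P=\tr(\Psi\Psi^\dagger\Psi\Psi^\dagger)$ gives
$|\partial_\lambda^4P|\le(4t\|V\|)^4$. We write $P_\lambda$ to display the
dependence on $\lambda$. Odd orders cancel in $P_\lambda+P_{-\lambda}$, and
Taylor's theorem with \eqref{eq:square} yields
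\begin{equation}
\left|\frac{P_\lambda+P_{-\lambda}}{2}-1+2\lambda^2\dint K\right|
  \le\frac{(4\lambda t\|V\|)^4}{24}.
\end{equation}
Since $V$ and $-V$ have the same distribution,
$\av{P_{-\lambda}}=\av{P_\lambda}$. Averaging the last inequality proves
\eqref{eq:main} in all three configurations.

\section{The correlation functions}\label{app:corr}

\subsection{A random state of the environment}\label{app:env}

A uniformly distributed unit vector is $\xi/\|\xi\|$, where $\xi$ has $N_\e$
independent standard complex Gaussian components. Its direction is independent
of $\|\xi\|$, and $\av{\|\xi\|^4}=N_\e(N_\e+1)$. Wick's rule for $\xi$ thus
gives, for the elements of $\rho_\e=\ket{\psi_\e}\bra{\psi_\e}$,
\begin{equation}
\av{\rho_{ii}}=\frac1{N_\e},\qquad
\av{|\rho_{ki}|^2}=\frac{1+\delta_{ik}}{N_\e(N_\e+1)},\qquad
\av{(\rho_{ki})^2}=\frac{2\delta_{ik}}{N_\e(N_\e+1)}.
\end{equation}
We insert this in \eqref{eq:corr} and average over the spectrum. The result is
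$\av{C_\e}=\bar C$, $\av{S_\e}=(\bar C+1)/(N_\e+1)$ and
$\av{S'_\e}=2/(N_\e+1)$, which is \eqref{eq:haar}.

\subsection{A qubit in a pure or mixed state}\label{app:qubit}

Here $E_0-E_1=\Delta$, the diagonal elements of $\rho_1$ are $(1\pm r_z)/2$,
and $\rho_{10}=(r_x+\ii r_y)/2$. Separating the terms $i=k$ and $i\ne k$ in
\eqref{eq:corr}, we find with the notation \eqref{eq:g}
\begin{equation}\label{eq:qubit}
\begin{aligned}
\re\big[C_1(s)-S_1(s)\big]&=g^{(1)}+g^{(2)}\cos\Delta s,\\
1-S'_1(s)&=g^{(1)}-\big(1-g^{(2)}\big)\cos(\Delta s+2\eta).
\end{aligned}
\end{equation}

\end{document}
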